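\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\bld}[1]{\mathbf{#1}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\La}{\Lambda}
\DeclareMathOperator*{\Res}{Res}

\title{A short derivation of product-form solutions\\ for a class of structured Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

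\begin{abstract}
Selen, Adan and van Leeuwaarden studied a class of ergodic Markov processes with $c$ binary coordinates and one unbounded coordinate whose upward jumps are at most $K$. They expressed the equilibrium distribution as a linear combination of $2^cK$ product forms, for $K=1$ and, under a nondegeneracy assumption, for symmetric processes with any $K$. We give a short proof that needs no drift condition, Foster criterion or Rouch\'e argument. The summable solutions of the inner equations form a space of dimension $2^cK$, and the product forms are eigenvectors of the shift on this space. For $K\ge2$ we keep the nondegeneracy assumption but do not need symmetry. In that case pure product forms are obtained if the characteristic roots are simple, a condition used tacitly in the original proof. We show that it cannot be omitted, and give the expansion for multiple roots as well.
\end{abstract}

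\section{Introduction}
\label{sec:introduction}

Queues with nonidentical parallel servers and batch arrivals lead to Markov processes with one unbounded coordinate, the queue length, and one bounded coordinate per server. Selen, Adan and van Leeuwaarden \cite{selen} introduced a class of such processes in which each server has two phases, and wrote the equilibrium distribution as a finite sum of product forms. The purpose of this paper is to give a simpler proof of their result.

The proof in \cite{selen} starts from the product forms and shows that there are enough of them. For single upward jumps this rests on the intermediate value theorem and a mean drift condition. For larger jumps the process is taken to be symmetric, the characteristic equation is squared, Rouch\'e's theorem is applied in two stages, a critical case is handled on a smaller contour, and duplicate roots are removed. An iterated Vandermonde argument gives linear independence. A count of the boundary equations and Foster's criterion then identify the equilibrium distribution.

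We start instead from the space of \textit{all} summable solutions of the equilibrium equations away from the boundary. By recurrence, such a solution is fixed by its boundary values, and by positive recurrence these values can be chosen freely. This gives the dimension of the space. The space is invariant under the shift in the unbounded coordinate, and the eigenvalues of the shift are the characteristic roots. The number of roots and the completeness of the expansion thus follow together, without estimating any characteristic function.

The ingredients have precedents. Lemma~\ref{lem:extension} is the classical decomposition of an equilibrium distribution by the last visit to a set, which also underlies the matrix-geometric method of Neuts \cite{neuts}. Expansions in eigenvectors are the subject of the spectral expansion method \cite{mitrani}. Closest to our approach is the work of Gail, Hantler and Taylor \cite{gail}, who use the shift on a space of solutions and obtain root counts for general chains of $M/G/1$ and $G/M/1$ type. Cohen and Down \cite{cohen} showed, for another model, that unique solvability can take the place of Rouch\'e's theorem. The Kronecker decomposition of separable models appears in Stern and Elwalid \cite{stern}, and describing solutions of a difference equation by residues is standard in the theory of matrix polynomials \cite{gohberg}. The explicit product forms and the use of the intermediate value theorem come from \cite{selen}. Our contribution is a short route through these ideas. From the literature we use only textbook facts on Markov chains, linear algebra and residues, and the Perron--Frobenius theorem.

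\subsection{Description of the class of processes}
\label{subsec:class}

The state space is $V\cup W$, where $V$ is finite and $W=\Nat_0\times\{0,1\}^c$. For $\bld{n}=(n_0,n_1,\ldots,n_c)\in W$ we call $n_0$ the \textit{level} and $(n_1,\ldots,n_c)$ the \textit{phase}. Fix an integer $K\ge1$. For every $i=1,\ldots,c$ and every integer $k\le K$, the pair $(n_0,n_i)$ makes the following jumps, which leave the other coordinates unchanged:
\begin{itemize}
\item $(n_0,0)\to(n_0+k,1)$ at rate $a_{k,i}$, and $(n_0,0)\to(n_0+k,0)$ at rate $b_{k,i}$;
\item $(n_0,1)\to(n_0+k,1)$ at rate $c_{k,i}$, and $(n_0,1)\to(n_0+k,0)$ at rate $d_{k,i}$.
\end{itemize}
A jump with $n_0+k<0$ ends in $V$ instead. Jumps out of a state of $V$ have finite rates and end in $V$ or at a level below $K$. The process is \textit{symmetric} if the four families of rates do not depend on $i$. As in \cite{selen}, the process is assumed to be irreducible and ergodic, with equilibrium distribution $p$.

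The representation to be proved is
\begin{equation}
p(\bld{n})=\sum_{j=1}^{2^cK}\al_j\be_{0,j}^{n_0}\be_{1,j}^{n_1}\cdots\be_{c,j}^{n_c},\quad \bld{n}\in W, \label{eqn:main}
\end{equation}
where the $\be_{0,j}$ solve the characteristic equations \eqref{eqn:root}, the $\be_{i,j}$ follow from \eqref{eqn:beta}, and the $\al_j$ are determined by the boundary equations and normalization. Under Assumption~\ref{as:rates} on the rates, we obtain two results.
\begin{itemize}
\item For $K=1$, \eqref{eqn:main} holds with $\be_{0,j}\in(0,1)$ and real $\al_j$ (Theorem~\ref{th:K=1}). This is \cite[Theorem~3.6]{selen}.
\item For any $K$, under the nondegeneracy Assumption~\ref{as:regular}, there are $2^cK$ roots counted with multiplicity. If they are simple, \eqref{eqn:main} holds. Otherwise it holds after repeated product forms are replaced by their derivatives (Theorem~\ref{th:general}).
\end{itemize}
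For symmetric processes the second result is \cite[Theorem~4.8]{selen}, with a necessary correction: that theorem makes no provision for multiple roots, and Example~\ref{ex:double} shows that \eqref{eqn:main} can then fail. The nonsymmetric case with $K\ge2$ was left open in \cite{selen}.

\subsection{Motivating example}
\label{subsec:example}

\begin{example}[Two-phase servers with batch arrivals \cite{selen}]
Let batches of size $k\le K$ arrive at rate $\la_k$, with $\la_K>0$, and let a service at server $i$ pass through two exponential stages with rates $\mu_{1,i}$ and $\mu_{2,i}$. The level counts the waiting jobs, $n_i$ indicates the stage of server $i$, and $V$ collects the states in which some server is idle. The nonzero rates are $a_{0,i}=\mu_{1,i}$, $d_{-1,i}=\mu_{2,i}$ and $b_{k,i}=c_{k,i}=\la_k/c$ for $1\le k\le K$.
\end{example}

\subsection{Structure of the paper}

Section~\ref{sec:assumptions} states the assumptions on the rates. Section~\ref{sec:equations} finds the dimension of the solution space and settles the case $K=1$, and Section~\ref{sec:general} treats arbitrary $K$. This completes the proof. Section~\ref{sec:symmetric} recovers two further results of \cite{selen} as consequences, and Section~\ref{sec:conclusion} concludes.

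\section{Modeling assumptions}
\label{sec:assumptions}

Put $A_i(z)=\sum_{k\le K}a_{k,i}z^{K-k}$, and define $B_i$, $C_i$ and $D_i$ in the same way from $b_{k,i}$, $c_{k,i}$ and $d_{k,i}$. The following is assumed throughout.

\begin{assumption}\label{as:rates}
For each $i$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $A_i(1)$, $B_i(1)$, $C_i(1)$ and $D_i(1)$ are finite;
\item $A_i(1)>0$ and $D_i(1)>0$;
\item $a_{K,i}d_{K,i}=0$ and $b_{K,i}=c_{K,i}>0$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption~2.1]{selen} without the condition of finite mean jump sizes, which we do not use. By (i), the generator $Q$ has bounded outflow rates and the generating functions are analytic for $|z|<1$.

\section{Analysis of the equilibrium equations}
\label{sec:equations}

We regard a complex function $u$ on $W$ as a sequence of row vectors $u_0,u_1,\ldots$ of length $2^c$, one for each level. Let $\La_k$ be the block of $Q$ from a level $n$ to level $n+k$. Since no jump leads from $V$ to a level $\ge K$, the equilibrium equations at these levels read
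\begin{equation}
\sum_{l=0}^\infty u_{n+l}\La_{K-l}=0,\quad n\in\Nat_0. \label{eqn:inner}
\end{equation}
These are the \textit{inner equations}, and the remaining equilibrium equations are the \textit{boundary equations}. Let $\Sol$ be the space of absolutely summable solutions of \eqref{eqn:inner}. It contains the restriction of $p$ to $W$, and it is invariant under the shift $T$ given by $(Tu)_n=u_{n+1}$.

All the probability theory that we need is in the following lemma.

\begin{lemma}\label{lem:extension}
Let $H$ be a finite nonempty set of states and $f$ a complex function that vanishes outside $H$. Exactly one absolutely summable function $u$ on $V\cup W$ satisfies $u=f$ on $H$ and $uQ=0$ outside $H$. If $f\ge0$, then $u\ge0$.
\end{lemma}

\begin{proof}
Take $\theta$ larger than all outflow rates. Then $I+Q/\theta$ is the transition matrix of an irreducible chain with equilibrium distribution $p$. Let $P$ be this matrix with the columns in $H$ set to zero. The conditions on $u$ say that $u=f+uP$, and iteration gives
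\[
u=f+fP+\cdots+fP^{L-1}+uP^L.
\]
The row sum $(P^L\bld{1})(s)$ is the probability that the chain started in $s$ avoids $H$ at steps $1,\ldots,L$, which tends to zero by recurrence. For summable $u$, dominated convergence yields $\|uP^L\|_1\le\sum_s|u(s)|(P^L\bld{1})(s)\to0$. So the only candidate is
\begin{equation}
u=\sum_{l=0}^\infty fP^l, \label{eqn:series}
\end{equation}
which is nonnegative if $f$ is. In particular $p=\sum_l p_HP^l$, where $p_H$ equals $p$ on $H$ and zero elsewhere. As $H$ is finite and $p>0$, any $f$ satisfies $|f|\le\kappa p_H$ for some $\kappa$. Hence $\sum_l|f|P^l\le\kappa p$, and \eqref{eqn:series} is indeed a summable solution of $u=f+uP$.
\end{proof}

\begin{corollary}\label{cor:dimension}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Any vectors $u_0,\ldots,u_{K-1}$ extend to exactly one $u\in\Sol$, which is nonnegative if they are. In particular, $\dim\Sol=2^cK$.
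\item If $p_1,\ldots,p_{2^cK}$ is a basis of $\Sol$, then $p=\sum_j\al_jp_j$ on $W$. The $\al_j$ and the values of $p$ on $V$ form the unique solution of the boundary equations and the normalization condition.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply the lemma with $H=V\cup\{\bld{n}:n_0<K\}$ and $f=0$ on $V$. The expansion in (ii) exists because $p$, restricted to $W$, lies in $\Sol$. Any coefficients and values on $V$ that satisfy the boundary equations give a summable $u$ with $uQ=0$. By the lemma with $H$ a single state, $u$ is a multiple of $p$, and normalization makes it equal to $p$.
\end{proof}

It remains to find a basis of $\Sol$, and we look for one among the eigenvectors of $T$. These are geometric sequences $(z^nw)_{n\ge0}$ with $w\ne0$, where $0^0=1$. With $M(z)=\sum_{l\ge0}\La_{K-l}z^l$, we see from \eqref{eqn:inner} that
\begin{equation}
(z^nw)_{n\ge0}\in\Sol\iff |z|<1\text{ and }wM(z)=0. \label{eqn:eigen}
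\end{equation}
Each jump involves just one of the coordinates $n_1,\ldots,n_c$, so
\begin{equation}
M(z)=\sum_{i=1}^c I\otimes\cdots\otimes M_i(z)\otimes\cdots\otimes I, \label{eqn:kronecker}
\end{equation}
where the factor in position $i$ is
\[
M_i(z)=\begin{pmatrix}
B_i(z)-z^K(A_i(1)+B_i(1)) & A_i(z)\\
D_i(z) & C_i(z)-z^K(C_i(1)+D_i(1))
\end{pmatrix}.
\]
Let $G_i(z)$ be the trace of $M_i(z)$, let $F_i(z)$ be its second diagonal entry minus its first, and put $\Delta_i=F_i^2+4A_iD_i$. Call $z$ \textit{regular} if $\Delta_i(z)D_i(z)\neq0$ for all $i$. For a sign vector $x\in\{-1,1\}^c$ define, with principal values of the square roots,
\begin{equation}
h_x(z)=\frac12\sum_{i=1}^c\Bigl(G_i(z)+x_i\sqrt{\Delta_i(z)}\Bigr), \label{eqn:h}
\end{equation}
and for regular $z$,
\begin{equation}
\be_i(z,x)=\frac{F_i(z)+x_i\sqrt{\Delta_i(z)}}{2D_i(z)},\qquad
v_x(z)=\bigotimes_{i=1}^c\bigl(1,\ \be_i(z,x)\bigr). \label{eqn:beta}
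\end{equation}

\begin{lemma}\label{lem:separation}
For $|z|<1$, the eigenvalues of $M(z)$ are the numbers $h_x(z)$. If $z$ is regular, the $2^c$ vectors $v_x(z)$ form a basis and $v_x(z)M(z)=h_x(z)v_x(z)$.
\end{lemma}

\begin{proof}
The $2\times2$ matrix $M_i$ has eigenvalues $(G_i\pm\sqrt{\Delta_i})/2$. Bringing each $M_i$ into upper triangular form does the same for \eqref{eqn:kronecker}, with the $h_x$ on the diagonal. At a regular point, $M_i$ has the two independent left eigenvectors $\bigl(1,(F_i\pm\sqrt{\Delta_i})/(2D_i)\bigr)$. Now take tensor products.
\end{proof}

By a \textit{root} we mean a pair $(\be_0,x)$ such that
\begin{equation}
h_x(\be_0)=0,\quad |\be_0|<1. \label{eqn:root}
\end{equation}
Equations \eqref{eqn:beta} and \eqref{eqn:root} agree with (3.7) and (3.8) of \cite{selen}. By \eqref{eqn:eigen} and Lemma~\ref{lem:separation}, the eigenvalues of $T$ on $\Sol$ are exactly the numbers $\be_0$ that occur in a root. If $\be_0$ is regular, then $(\be_0^nv_x(\be_0))_{n\ge0}$ is an eigenvector. As a function on $W$ it is the product form $\phi_x(\be_0;\cdot)$, where
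\[
\phi_x(z;\bld{n})=z^{n_0}\be_1(z,x)^{n_1}\cdots\be_c(z,x)^{n_c}.
\]
Zero is not an eigenvalue, since Assumption~\ref{as:rates}(iii) gives $\Delta_i(0)=0$ and thus
\begin{equation}
h_x(0)=\sum_{i=1}^c b_{K,i}>0. \label{eqn:zero}
\end{equation}

For $K=1$ we locate the roots with two statements from the Perron--Frobenius theorem \cite[Chapter~2]{berman}. A nonnegative square matrix has a nonnegative left eigenvector. An irreducible real matrix with nonnegative off-diagonal entries has only one such eigenvector, up to scaling.

\begin{theorem}\label{th:K=1}
Let the process be ergodic and satisfy Assumption~\ref{as:rates} with $K=1$. Then each of the $2^c$ functions $h_x$ has exactly one zero $\be_{0,x}$ in $(0,1)$, and
\[
p(\bld{n})=\sum_{x\in\{-1,1\}^c}\al_x\be_{0,x}^{n_0}\be_{1,x}^{n_1}\cdots\be_{c,x}^{n_c},\quad\bld{n}\in W,
\]
with $\be_{i,x}=\be_i(\be_{0,x},x)$. The coefficients $\al_x$ are real, and the boundary equations and normalization determine them uniquely.
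\end{theorem}

\begin{proof}
For $z\in(0,1)$ we have $A_i(z),D_i(z)>0$, so $\sqrt{\Delta_i(z)}>|F_i(z)|$. Hence $z$ is regular, $M(z)$ is irreducible with nonnegative off-diagonal entries, and $v_+(z)>0$, where $+$ denotes the sign vector $(1,\ldots,1)$.

By Corollary~\ref{cor:dimension}(i), the matrix of $T$ in the coordinates $u_0$ is nonnegative. So $\Sol$ contains a sequence $(\rho^nw)_{n\ge0}$ with $\rho\ge0$ and $0\ne w\ge0$. By \eqref{eqn:eigen} and \eqref{eqn:zero}, $\rho\in(0,1)$ and $wM(\rho)=0$. Both $w$ and $v_+(\rho)$ are nonnegative left eigenvectors of $M(\rho)$, so they are proportional and $h_+(\rho)=0$. For every other $x$ we then have $h_x(\rho)<0<h_x(0)$, and the continuous function $h_x$ has a zero in $(0,\rho)$.

The product forms of all roots with $\be_0\in(0,1)$ are linearly independent. Indeed, those with the same $\be_0$ are independent by Lemma~\ref{lem:separation}, and different values of $\be_0$ are different eigenvalues of $T$. Since $\dim\Sol=2^c$, there is exactly one such root for each $x$, and the product forms are a basis. Corollary~\ref{cor:dimension}(ii) gives the expansion. Its coefficients are real because $p$ and the basis are real.
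\end{proof}

The proof also shows that $\be_{0,+}$ is the largest of the zeros, which is \cite[Corollary~3.7]{selen}.

\section{Processes with larger jumps}
\label{sec:general}

For $K\ge2$ the roots need not lie in $(0,1)$, and regularity is no longer automatic.

\begin{assumption}\label{as:regular}
If $(\be_0,x)$ is a root, then $\be_0$ is regular.
\end{assumption}

For symmetric processes this is precisely the combination of Assumptions~4.1 and 4.4 of \cite{selen}. Near a regular point $\be_0$ we use the analytic branches of the $\sqrt{\Delta_i}$ that take the principal values at $\be_0$, so that $h_x$, $v_x$ and $\phi_x$ are analytic there. The \textit{multiplicity} $\nu(\be_0,x)$ is the order to which $h_x$ vanishes at $\be_0$. A root is \textit{simple} if its multiplicity is one. Note that simple roots with different sign vectors may share the same $\be_0$.

\begin{theorem}\label{th:general}
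Let the process be ergodic, symmetric or not, and satisfy Assumptions~\ref{as:rates} and \ref{as:regular} with $K\ge1$. Then there are exactly $2^cK$ roots, counted with multiplicity, and
\begin{equation}
p(\bld{n})=\sum_{\textup{roots }(\be_0,x)}\ \sum_{0\le r<\nu(\be_0,x)}\al_{\be_0,x,r}\,\frac{\partial^r\phi_x}{\partial z^r}(\be_0;\bld{n}),\quad\bld{n}\in W. \label{eqn:general}
\end{equation}
The boundary equations and normalization determine the complex coefficients uniquely. In particular, if all roots are simple, then $p$ is the combination \eqref{eqn:main} of their $2^cK$ product forms.
\end{theorem}

\begin{proof}
The finite-dimensional space $\Sol$ is the direct sum of the generalized eigenspaces of $T$, one for each number $\be_0$ that occurs in a root. By Corollary~\ref{cor:dimension}, all claims follow once we show that the derivatives in \eqref{eqn:general} with a given $\be_0$ form a basis of the generalized eigenspace for $\be_0$.

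For a row vector $g$ of $2^c$ functions meromorphic near $\be_0$, define the sequence $[g]$ by
\[
[g]_n=\Res_{z=\be_0}z^ng(z),\quad n\in\Nat_0.
\]
It equals $\be_0^n$ times a polynomial in $n$, so it is summable. Since $(T-\be_0)^r[g]=[(z-\be_0)^rg]$, the initial term of $(T-\be_0)^r[g]$ is the coefficient of $(z-\be_0)^{-r-1}$ in $g$. Therefore
\begin{equation}
[g]=0\iff g\text{ is analytic at }\be_0. \label{eqn:analytic}
\end{equation}
The sequences $[g]$ for which $g$ has a pole of order at most $k$ thus form a space of dimension $2^ck$, and they solve $(T-\be_0)^ku=0$. This is a recursion of order $k$, so it has no other solutions.

Writing the residue as an integral over a small circle, on which the series for $M$ converges uniformly, we get
\[
\sum_{l=0}^\infty[g]_{n+l}\La_{K-l}=[gM]_n.
\]
So the generalized eigenspace consists of those $[g]$ for which $gM$ is analytic at $\be_0$. By Lemma~\ref{lem:separation} we may write, with scalar meromorphic functions $g_x$,
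\[
g=\sum_xg_xv_x,\qquad gM=\sum_xg_xh_xv_x.
\]
The matrix with rows $v_x$ is analytic and invertible near $\be_0$. Hence $gM$ is analytic if and only if each $g_x$ has a pole of order at most $\nu(\be_0,x)$. Likewise, by \eqref{eqn:analytic}, $[g]=0$ if and only if each $g_x$ is analytic. A basis is therefore given by
\[
\bigl[r!\,(z-\be_0)^{-r-1}v_x\bigr]=\frac{\partial^r\phi_x}{\partial z^r}(\be_0;\cdot),\quad x\in\{-1,1\}^c,\ 0\le r<\nu(\be_0,x).\qedhere
\]
\end{proof}

\begin{remark}[Simple roots]
For $K=1$, the basis in Theorem~\ref{th:K=1} shows that all eigenvalues of $T$ lie in $(0,1)$. So Assumption~\ref{as:regular} holds, and by the count in Theorem~\ref{th:general} all roots are simple. For $K\ge2$, simplicity enters \cite{selen} in Remark~4.7, where zeros counted with multiplicity are taken to be distinct. If some root is multiple, there are fewer than $2^cK$ different product forms, so \eqref{eqn:main} repeats a term and cannot have uniquely determined coefficients. Theorem~\ref{th:general} thus covers every case in which the conclusion of \cite[Theorem~4.8]{selen} is true.
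\end{remark}

In the presence of a multiple root, $p$ need not be a finite sum of product forms at all.

\begin{example}[A double root]\label{ex:double}
Take any $c$, $K=3$, and the symmetric process with nonzero rates
\[
a_0=d_0=1,\quad b_{-1}=c_{-1}=72,\quad b_1=c_1=2,\quad b_2=c_2=9,\quad b_3=c_3=1.
\]
Let $V$ be an extra level $-1$ with the same jumps, except for the downward ones. Then $n_0+1$ is the length of an $M^X/M/1$ queue with load $23/72$, and the phase evolves independently of it, so the process is ergodic. We have $D(z)=z^3$ and $\Delta(z)=4z^6$, so every $z\ne0$ is regular and all assumptions of \cite[Theorem~4.8]{selen} are met. However, $M(z)$ has the eigenvalue $c(z-1)(2z-1)(6z+1)^2$, with a double zero at $-1/6$.

Let $\pi_l$ be the equilibrium probability of queue length $l$, with $\pi_l=0$ for $l<0$. Balancing the flow across the cut between $l-1$ and $l$ gives $72\pi_l=12\pi_{l-1}+10\pi_{l-2}+\pi_{l-3}$ for $l\ge1$. Hence
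\[
\sum_{l=0}^\infty\pi_ly^l=\frac{72\pi_0}{72-12y-10y^2-y^3}=\frac{49}{(2-y)(6+y)^2}.
\]
If $p$ were a finite sum of product forms on $W$, then $(\pi_l)_{l\ge1}$ would be a finite sum of geometric sequences, and its generating function could not have a double pole.
\end{example}

\section{Symmetric processes}
\label{sec:symmetric}

For a symmetric process we drop the index $i$ and put $\eta=-\frac1c\sum_ix_i$, so that
\[
h_x=\frac c2\bigl(G-\eta\sqrt{\Delta}\bigr),\qquad h_xh_{-x}=\frac{c^2}{4}\bigl(G^2-\eta^2\Delta\bigr).
\]
The Rouch\'e argument of \cite[Lemma~4.5]{selen} shows that $G^2-\eta^2\Delta$ has $2K$ zeros in the open unit disc. We have not needed this finer count, but under Assumption~\ref{as:regular} it follows from our basis. So does the expansion in \cite[Theorem~5.1]{selen} for the probability $p(n_0,m)$ of being at level $n_0$ with $n_1+\cdots+n_c=m$.

The number of roots with a given sign vector, counted with multiplicity, depends only on the number $l$ of plus signs. We denote it by $N_l$.

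\begin{corollary}\label{cor:symmetric}
For a symmetric process satisfying the assumptions of Theorem~\ref{th:general}, $N_l+N_{c-l}=2K$ for $l=0,\ldots,c$. If all roots are simple, then after relabeling the product forms in \eqref{eqn:main}, there are constants $\ga_j$ such that
\[
p(n_0,m)=\sum_{j=1}^{K(c+1)}\ga_j\be_{0,j}^{n_0}\sum_{n_1+\cdots+n_c=m}\be_{1,j}^{n_1}\cdots\be_{c,j}^{n_c}.
\]
\end{corollary}

\begin{proof}
A permutation $\sigma$ of the coordinates $n_1,\ldots,n_c$ acts on $\Sol$, and we compute its trace in two ways. In the coordinates $u_0,\ldots,u_{K-1}$, the trace is $K$ times the number of phases fixed by $\sigma$. In the basis of Theorem~\ref{th:general}, which $\sigma$ permutes, it is the number of roots, with multiplicity, whose sign vector is fixed by $\sigma$. A single cycle of length $c$ gives $2K=N_0+N_c$. For $0<l<c$, two cycles of lengths $l$ and $c-l$ give $4K=N_0+N_c+N_l+N_{c-l}$. This proves the first claim, and hence $N_0+\cdots+N_c=K(c+1)$.

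Now sum \eqref{eqn:main} over the phases with $n_1+\cdots+n_c=m$. Roots that differ only by a permutation of the signs give the same function of $(n_0,m)$. Collecting them leaves $N_0+\cdots+N_c$ terms, each $\ga_j$ being the sum of the corresponding coefficients in \eqref{eqn:main}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have derived the expansions of \cite{selen} from one fact: for an ergodic process, the summable solutions of the inner equations form a shift-invariant space of dimension $2^cK$. For $K=1$, positivity of the shift leads to a basis of real product forms. For general $K$, under Assumption~\ref{as:regular}, the generalized eigenspaces give the root count and the expansion at once, with pure product forms when the roots are simple. Symmetry is not used in either proof.

Corollary~\ref{cor:dimension} uses only that each level is finite, and not that the coordinates are binary. It is therefore also available for servers with more than two phases. What remains to be done for such models is to find the eigenvectors of the larger matrices $M_i(z)$ in a usable form.

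\end{document}
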